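\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{\itshape Sharp limits to residual life prediction in linear regression with two-piece scale mixture errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the residual life distribution of a right-censored subject can be estimated in an accelerated failure time model whose error density is a bounded two-piece scale mixture of normals with unknown mixing distribution. The covariates are bounded, and their joint law with the censoring time is known and satisfies a nondegeneracy condition. We show that this class of errors is closed under an operation that moves the mode to the left without altering the distribution below the new mode. The model is therefore not identified if all follow-up ends before the mode. In that case, for normal, logistic, Student-$t$ and generalised hyperbolic baselines, we find all the observationally equivalent models and show that the parametric model gives the shortest residual life among them. We then prove a finite-sample lower bound at every baseline that is log-concave or twice differentiable, and construct an estimator that attains it up to a constant factor, given the order of the slope of the baseline near its mode. The optimal rate is the root of one explicit equation involving the censoring law. If follow-up ends at a distance $\Delta\in[0,1]$ past the mode, it is $\min\{n^{-1/5},(n\Delta^3)^{-1/2}\}$ for twice differentiable baselines and $\min\{n^{-1/3},(n\Delta)^{-1/2}\}$ for the Laplace baseline.

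\medskip
\noindent\textbf{Keywords:} Accelerated failure time model; identifiability; minimax rate; residual life; two-piece distributions.

\noindent\textit{Classification codes}: 62C20; 62G05; 62N01; 62N02
\end{abstract}

\section{Introduction}

Accelerated failure time (AFT) models are often used to predict the remaining life of subjects who are alive at the end of a study. The slopes of such a model can be estimated without specifying the error distribution \cite{T90}. Predictions, however, depend on a part of that distribution which censoring may hide completely, unless the linear predictor has unbounded support \cite{DN15}. Some structure is thus needed, and several flexible families have been proposed. They include scale mixtures of normals (SMN) \cite{VS15}, skew-symmetric distributions \cite{RG16} and two-piece distributions \cite{RH16,EGV23}.

Rubio and Yu \cite{RY17} developed objective Bayesian inference for AFT models with two-piece SMN (TPSMN) errors. They select the baseline density from a short list, using BIC, Bayes factors and the log-predictive marginal likelihood (LPML), and report quantiles of residual life. They find that these quantiles change greatly with the error model, while the slopes change little. It is natural to try to improve their method by letting the data determine the baseline within the whole SMN class. Nonparametric scale mixtures of a related split normal kernel were used for censored regression in \cite{KG01}. There are two reasons to expect such an approach to work. Each half of a TPSMN density is analytic, and smoothness permits some extrapolation \cite{DKTZ21}, although this can be unstable for completely monotone functions \cite{BG24}. Also, the right half is a rescaled mirror image of the left half, and symmetry is a classical device for recovering a censored tail \cite{P86}. However, the likelihood theory for censored two-piece models \cite{EGV23} takes the baseline as given. We are not aware of published identification results or risk bounds for censored TPSMN models with an unknown mixing distribution.

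In this paper, we determine how far this improvement can go. Our main tool is a construction that turns a TPSMN distribution into another one, with any prescribed smaller mode, and leaves it unchanged below that mode. When follow-up stops short of the mode, this yields a continuum of models with identical data distributions and very different predictions. For longer follow-up it yields a lower bound on the error of every estimator, Bayesian or not, at each baseline that is log-concave or twice differentiable. We show that this bound is attained, with no logarithmic loss, for bounded covariates and any known censoring law satisfying a nondegeneracy condition. Section \ref{sec:tp} presents the construction. Section \ref{sec:aft} contains the identifiability results, and Section \ref{sec:rates} the matching bounds. Two applications are given in Section \ref{sec:app}. All proofs are collected in the Supplemental Material at the end of the paper.

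\section{Two-piece distributions and their folds}\label{sec:tp}

Let $f(z)=\int\tau^{1/2}\phi(\tau^{1/2}z)\,dH(\tau)$ be a bounded SMN density, where $\phi$ is the standard normal density and $H$ is a distribution on $(0,\infty)$. In the parameterisation of \cite{MH00}, used in \cite{RY17}, the two-piece density with baseline $f$, mode $\mu$, scale $\sigma$ and skewness $\gamma\in(-1,1)$ is
\[
g(y)=\frac1\sigma f\Big(\frac{y-\mu}{\sigma(1+\gamma)}\Big)\one\{y<\mu\}+\frac1\sigma f\Big(\frac{y-\mu}{\sigma(1-\gamma)}\Big)\one\{y\ge\mu\}.
\]
Write $G$ for its distribution function, $\bar G=1-G$, $P=G(\mu)=(1+\gamma)/2$ and $k(t)=\sigma^{-1}f(t/(2\sigma))$. Then $k$ is a probability density on $(0,\infty)$ and
\begin{equation}\label{eq:tp}
g(\mu-Pt)=g(\mu+(1-P)t)=k(t)=\int_{(0,\infty)} e^{-\tau t^2}dM(\tau),\qquad t\ge0,
\end{equation}
for a finite measure $M$. Conversely, any $\mu\in\mathbb R$, $P\in(0,1)$ and probability density $k$ of this form define a TPSMN distribution. We denote the class of all these distributions by $\cG$.

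For $G\in\cG$ and $m\le\mu$, put $p=G(m)$ and $\rho=p/(1-p)$. The \emph{fold of $G$ at $m$} is the distribution function $G_m$ given by
\begin{equation}\label{eq:fold}
G_m(y)=G(y)\quad(y\le m),\qquad\quad \bar G_m(y)=\rho^{-1}G\big(m-\rho(y-m)\big)\quad(y>m).
\end{equation}
It replaces the part of $g$ above $m$ by a stretched reflection of the part below $m$.

\begin{lemma}\label{lem:fold}
Let $G\in\cG$. Then $G_\mu=G$. For every $m<\mu$, the fold $G_m$ belongs to $\cG$. It has mode $m$ and skewness $2p-1$, and its function in \eqref{eq:tp} is $k_m(t)=k\big((\mu-m+pt)/P\big)$. In particular, $k_m'(0+)<0$.
\end{lemma}

For instance, the folds of a normal distribution have baselines proportional to $\exp(-z^2/2-a|z|)$. This is the elastic net density, whose SMN representation is known \cite{H11}.

Let $Q(t)=\int_t^\infty k$ and $\lambda=k/Q$. Some of our statements use the following condition.
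\begin{itemize}
\item[(H)] The function $t\lambda(t)$ is nondecreasing on $(0,\infty)$.
\end{itemize}
A log-concave density has a nondecreasing hazard rate, so (H) holds for the normal, logistic and Laplace baselines. For the same reason, (H) holds if $\log|Z|$, $Z\sim f$, has a log-concave density. This covers the Student-$t$ and symmetric generalised hyperbolic baselines, for which $\log|Z|$ is a sum of two independent variables with log-concave densities. Thus (H) holds for all five baselines named in \cite{RY17}.

\section{Accelerated failure time models with unknown baseline}\label{sec:aft}

\subsection{The model}
Consider the model
\begin{equation}\label{eq:aft}
Y_j=\log T_j=x_j^\top\beta+\varepsilon_j,\qquad \varepsilon_j\stackrel{i.i.d.}{\sim}G\in\cG,\qquad j=1,\dots,n,
\end{equation}
with parameter $\theta=(\beta,G)$. Here $\beta\in\mathbb R^d$, $d\ge0$, contains the slopes, and $\mu$ plays the role of the intercept. Let $C_j\in(-\infty,\infty]$ be the logarithm of the censoring time. The pairs $(x_j,C_j)$ are i.i.d.\ with a known law $\nu$, called the design, and are independent of the errors. We observe $x_j$, $Y_j\wedge C_j$ and $\one\{Y_j\le C_j\}$. The conditional law of $C_j$ given these data does not depend on $\theta$. Unrecorded censoring times can therefore be simulated, and we treat all the $C_j$ as observed. Our only assumption on the design involves a constant $B\ge2$.
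\begin{itemize}
\item[(D)] $\|x\|\le B$ almost surely, $\nu(C\ge-B)\ge1/B$, and all eigenvalues of the covariance matrix of $x$ given $C\ge-B$ are at least $1/B$.
\end{itemize}
The residual life of a subject with covariates $x_0$ who is alive at time $t_0$ is described by
\begin{equation}\label{eq:S}
\cS_\theta(t_1\mid t_0,x_0)=\frac{\bar G(y_1)}{\bar G(y_0)},\qquad y_i=\log t_i-x_0^\top\beta,\quad t_1>t_0>0.
\end{equation}

\subsection{Identifiability results}
Let $\zeta$ be the essential supremum of $C-x^\top\beta$, that is, the end of follow-up on the scale of the errors. Let $\mathcal I(\theta)$ be the set of parameters in $\mathbb R^d\times\cG$ under which the data have the same law as under $\theta$.

\begin{theorem}\label{th:id}
Consider the model \eqref{eq:aft} under condition (D).
\begin{enumerate}[(i)]
\item If $\zeta>\mu$, then $\mathcal I(\theta)=\{\theta\}$.
\item If $\zeta\le\mu$, then $\mathcal I(\theta)\supseteq\{(\beta,G_m):\zeta\le m\le\mu\}$, with equality if $k'(0+)=0$.
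\item If (H) holds, then $\cS_{(\beta,G_m)}(t_1\mid t_0,x_0)$ is continuous and nonincreasing in $m\le\mu$, and strictly decreasing where $m<y_1$.
\end{enumerate}
In particular, suppose that $\zeta<\mu$ and that the baseline is normal, logistic, Student-$t$ or symmetric generalised hyperbolic. Then the values of \eqref{eq:S} over $\mathcal I(\theta)$ form exactly the interval
\[
\big[\,\cS_\theta(t_1\mid t_0,x_0),\ \cS_{(\beta,G_\zeta)}(t_1\mid t_0,x_0)\,\big].
\]
\end{theorem}

Thus, when follow-up ends before the mode, a perfectly fitting model with one of these four baselines reports the most pessimistic prognosis in $\mathcal I(\theta)$, for every subject and at every time. Model comparison cannot reveal this, because BIC, Bayes factors and LPML have the same sampling distribution at all points of $\mathcal I(\theta)$. The folds of a two-piece Laplace distribution are again two-piece Laplace, so for that baseline even the parametric model is not identified when $\zeta<\mu$.

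\section{Optimal rates of prediction}\label{sec:rates}

The attainable accuracy depends on the shape of the baseline near its mode. A \emph{gauge} is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(t)/t$ is nonincreasing. It is continuous, and we extend it to $[0,\infty]$ by continuity. We say that $G$ \emph{has gauge} $\omega$ if $-k'/\omega$ lies between two positive constants on $(0,1]$. There are two main examples.
\begin{enumerate}
\item If $f$ is twice differentiable, then $-k'(t)/t$ has a finite positive limit at $0$, and $G$ has gauge $t\wedge1$. This covers the normal, logistic, Student-$t$ and generalised hyperbolic baselines.
\item If $f$ is log-concave, then $G$ has gauge $\psi(t\wedge1)/\psi(1)$, where $\psi=-k'/k$. Indeed, $\psi$ is nondecreasing, and $\psi(t)/t$ is nonincreasing since $k(\sqrt v)$ is log-convex in $v$. The Laplace baseline has gauge $\omega\equiv1$.
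\end{enumerate}
Let $\Theta_B(\omega)$ be the set of parameters such that
\[
\|\beta\|\le B,\quad|\mu|\le B,\quad \tfrac1B\le P\le1-\tfrac1B,\quad k(0)\le B,\quad k(1)\ge\tfrac1B,\quad -k'\ge\tfrac1B\,\omega\ \text{ on }(0,1].
\]
Since $-k'(t)/t$ is nonincreasing, every parameter belongs to $\Theta_B(t\wedge1)$ for some $B$. We define $r_n(\theta)$ as the unique solution $h>0$ of
\begin{equation}\label{eq:rate}
n\,h^2\,\E\big[U_h\,\omega(U_h)^2\big]=1,\qquad U_h=\min\big\{1,(C-x^\top\beta-\mu+h)_+\big\}.
\end{equation}
The variable $U_h$ is the length of follow-up beyond the point $\mu-h$, capped at one. Under (D) and for $\theta\in\Theta_B(\omega)$, we have $U_h=1$ on $\{C\ge-B\}$ when $h=(B+1)^2$. Hence
\begin{equation}\label{eq:range}
n^{-1/2}\le r_n(\theta)\le(B+1)^2 .
\end{equation}
The following result shows that no method can have an error of smaller order than $r_n(\theta)$.

\begin{theorem}\label{th:low}
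Fix $\theta=(\beta,G)$, where $G$ has gauge $\omega$, and let $B$ be large enough, depending on $\theta$ and $\omega$. Let the target $\varphi$ be $\mu$, $\gamma$ or $\cS(t_1\mid t_0,x_0)$. In the last case, suppose that $y_1>\mu$, and that either $y_0\le\mu$ or (H) holds. There are constants $c,K,\delta_0>0$, not depending on $n$ or $\nu$, with the following property. For every $n$, every design satisfying (D) and every $\delta\in(0,\delta_0]$, the parameter $\theta^*=(\beta,G_{\mu-\delta r_n(\theta)})$ satisfies:
\begin{enumerate}[(i)]
\item $\theta,\theta^*\in\Theta_B(\omega)$ and $r_n(\theta^*)\le r_n(\theta)$;
\item the laws of the sample under $\theta$ and $\theta^*$ are within $K\delta$ in total variation;
\item $|\varphi(\theta^*)-\varphi(\theta)|\ge c\,\delta\,r_n(\theta)$.
\end{enumerate}
Consequently, there is $c'>0$, not depending on $n$ or $\nu$, such that every estimator $\hat\varphi$ satisfies
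\[
\sup\Big\{\Prob_{\vartheta}\big(|\hat\varphi-\varphi(\vartheta)|\ge c'r_n(\theta)\big):\ \vartheta\in\Theta_B(\omega),\ r_n(\vartheta)\le r_n(\theta)\Big\}\ge\frac13 .
\]
\end{theorem}

This result also restricts credible intervals, whatever the prior. Suppose that, under $\theta$, an interval for $\varphi$ has length $o_{\Prob}(r_n(\theta))$ and limiting coverage $95\%$. Letting $\delta\to0$ slowly gives a sequence of TPSMN models under which its coverage is at most $5\%+o(1)$.

The next result shows that the bound is attained, simultaneously for the mode, the skewness and the whole residual life distribution.

\begin{theorem}\label{th:up}
For every $B\ge2$, $d\ge0$ and $\delta\in(0,1)$ there is a constant $K_*$ with the following property. For every $n$, every gauge $\omega$ and every design satisfying (D), there are estimators $\hat\mu,\hat\gamma,\hat\cS$, depending on $(B,\delta,\omega,\nu)$, such that for all $\theta\in\Theta_B(\omega)$,
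\[
\Prob_\theta\Big(|\hat\mu-\mu|+|\hat\gamma-\gamma|+\sup\big|\hat\cS(t_1\mid t_0,x_0)-\cS_\theta(t_1\mid t_0,x_0)\big|>K_*r_n(\theta)\Big)\le\delta .
\]
The supremum is over $\|x_0\|\le B$, $t_0\le e^B$ and all $t_1>t_0$.
\end{theorem}

The estimator does not require knowledge of $r_n(\theta)$, and the design may change with $n$. It locates the mode by comparing numbers of failures in two adjacent windows, whose lengths are adapted to the follow-up of each subject. These windows are a skewed version of the symmetric trimming of Powell \cite{P86}, and the comparisons are combined through pairwise tests in the manner of Le Cam \cite{LC73} and Birg\'e \cite{B83}. An empirical distribution of the residuals is then folded at the estimated mode.

The proof of Theorem \ref{th:up} uses the mixture representation only to obtain the bounds \eqref{eq:k} below. It applies equally to any symmetric unimodal baseline with $k(0)\le B$ that satisfies them. In this sense, the analyticity of SMN densities brings no gain in rate.

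\section{Applications}\label{sec:app}

\subsection{Studies that end before the mode}
Suppose that there are no covariates, that $\log T$ is standard normal, and that the study ends at the time $t_0=e^\zeta$ by which a fraction $p=\Phi(\zeta)<1/2$ of the population has failed. By Theorem \ref{th:id} and \eqref{eq:fold}, the $u$-quantile of $\log T$ given $T>t_0$ ranges, over $\mathcal I(\theta)$, from
\[
\Phi^{-1}\big(1-(1-p)(1-u)\big)\qquad\text{to}\qquad \zeta+\frac{1-p}{p}\Big[\zeta-\Phi^{-1}\big(p(1-u)\big)\Big].
\]
Table \ref{tab:ln} shows these ranges on the time scale. They do not shrink as $n$ grows.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Fraction of failures $p$ & Median & 95\% quantile\\
\hline
0.4 & $[1.69,\ 1.88]$ & $[6.56,\ 11.6]$\\
0.2 & $[1.29,\ 2.50]$ & $[5.76,\ 164]$\\
0.1 & $[1.13,\ 7.30]$ & $[5.45,\ 3.2\times10^4]$\\
\hline
\end{tabular}
\caption{\small Quantiles of the survival time of a censored subject, over all models in $\cG$ that are observationally equivalent to the standard log-normal model. The left endpoints are the log-normal values.}
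\label{tab:ln}
\end{table}

Even the finiteness of the mean residual life may be unidentified. For logistic errors with scale $\sigma<1$, this mean is finite. The survival function of the fold at $\zeta$ decays like $e^{-\rho y/\sigma}$, so under that fold the mean is infinite whenever $\rho=p/(1-p)\le\sigma$.

\subsection{Studies that end near the mode}
The next result solves \eqref{eq:rate} for common censoring schemes. Without covariates, $\alpha=0$ covers a common censoring time, and $\alpha=1$ covers uniformly staggered entry.

\begin{corollary}\label{cor}
Let $\omega(t)=(t\wedge1)^\kappa$ with $\kappa\in[0,1]$, let $\theta\in\Theta_B(\omega)$, and assume (D). Suppose that $\Delta=\zeta-\mu\in[-1,1]$ and that, for some $\alpha\ge0$,
\[
v^\alpha/B\le\nu(C-x^\top\beta>\zeta-v)\le Bv^\alpha,\qquad 0<v\le1 .
\]
Then, up to factors depending only on $B$, $\alpha$ and $\kappa$,
\[
r_n(\theta)\asymp(-\Delta)_++\min\Big\{n^{-1/(3+2\kappa+\alpha)},\ \big(n\Delta_+^{1+2\kappa+\alpha}\big)^{-1/2}\Big\}.
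\]
\end{corollary}

For a common censoring time at the mode, the rate is $n^{-1/3}$ for the Laplace baseline and $n^{-1/5}$ for twice differentiable baselines. The latter coincides with the classical lower bound for the mode of a smooth density with no two-piece structure \cite{H79}.

\section{Discussion}

We have determined, up to constants, how well residual life can be predicted in TPSMN regression when the mixing distribution is unknown, at every baseline that has a gauge. Equation \eqref{eq:rate} shows that $r_n(\theta)$ is of order $n^{-1/2}$ exactly when $\E[U_0]$ stays bounded away from zero. In words, a non-vanishing fraction of the subjects must be followed for a non-vanishing time past the mode. In that case, nothing is lost in rate by leaving the baseline unspecified. The two data sets in \cite{RY17} have only 19\% and 28\% of censored observations, and our negative results are not a criticism of those analyses. They concern studies with short follow-up, where extrapolation matters most.

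The estimator in Theorem \ref{th:up} was designed to establish sharpness, and we have not optimised its constants. It uses the gauge and the design. The choice $\omega(t)=t\wedge1$ is always valid, but need not be optimal for baselines with a corner. We have not addressed adaptation to $\omega$, nor whether a prior on $H$ yields a posterior that contracts at the rate $r_n(\theta)$.

\appendix
\section*{Supplemental Material: Proofs}

The symbols $c$ and $K$ denote positive constants that may change from line to line.

\subsection*{Proof of Lemma \ref{lem:fold}}
Integrating \eqref{eq:tp} gives $G(\mu-Pt)=PQ(t)$ and $\bar G(\mu+(1-P)t)=(1-P)Q(t)$, so $G_\mu=G$. Let $m<\mu$, $a=(\mu-m)/P$ and $b=p/P$. By \eqref{eq:fold}, the density $g_m$ of $G_m$ satisfies
\[
g_m(m-pt)=g_m(m+(1-p)t)=g(m-pt)=k(a+bt)=k_m(t),\qquad t\ge0,
\]
and $\int_0^\infty k_m=G(m)/p=1$. Moreover,
\[
k(a+bt)=\int e^{-\tau a^2}\,e^{-2\tau abt}\,e^{-\tau b^2t^2}\,dM(\tau).
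\]
The SMN representation of the Laplace density \cite{AM74} states that, for $v>0$ and $t\ge0$,
\[
e^{-vt}=\int_0^\infty e^{-ut^2}\frac{v}{2\sqrt\pi}\,u^{-3/2}e^{-v^2/(4u)}\,du .
\]
Substituting this with $v=2\tau ab$ writes $k_m$ as a mixture of the functions $e^{-(u+\tau b^2)t^2}$, with total mass $k(a)<\infty$. Hence $G_m\in\cG$. Finally, $k_m'(0+)=bk'(a)<0$. \qed

\subsection*{Proof of Theorem \ref{th:id}}
\emph{Parts (i) and (ii).} A parameter $(\tilde\beta,\tilde G)$ belongs to $\mathcal I(\theta)$ if and only if, for $\nu$-almost all $(x,C)$,
\[
G(y-x^\top\beta)=\tilde G(y-x^\top\tilde\beta)\quad\text{for all }y\le C .
\]
Taking $y=z+x^\top\beta$, with $z=-B-B\|\beta\|$, gives $G(z)=\tilde G(z+x^\top(\beta-\tilde\beta))$ almost surely on $\{C\ge-B\}$. Since $\tilde G$ is strictly increasing, $x^\top(\beta-\tilde\beta)$ is almost surely constant on this event, and (D) gives $\tilde\beta=\beta$. So membership of $\mathcal I(\theta)$ means that $\tilde\beta=\beta$ and $\tilde G=G$ on $(-\infty,\zeta)$. Together with Lemma \ref{lem:fold}, this proves the inclusion in (ii).

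Now let $\tilde G=G$ on $(-\infty,\zeta)$, and let $\tilde\mu$ be the mode of $\tilde G$. By \eqref{eq:tp}, both functions are real analytic on $(-\infty,\mu\wedge\tilde\mu)$, so they agree up to $\mu\wedge\tilde\mu$. Each is its own fold at its mode. There are three cases.
\begin{itemize}
\item If $\tilde\mu=\mu$, then $\tilde G=G$.
\item If $\tilde\mu<\mu$, then $\tilde G=G_{\tilde\mu}$. On $(\tilde\mu,\mu)$ the density $g$ is strictly increasing and $\tilde g$ is strictly decreasing, so $\zeta\le\tilde\mu$.
\item If $\tilde\mu>\mu$, the same argument gives $G=\tilde G_\mu$ and $\zeta\le\mu$. Then $k'(0+)<0$ by Lemma \ref{lem:fold}.
\end{itemize}
This proves (i) and the equality in (ii).

\medskip\noindent
\emph{Part (iii).} Let $Q_m(t)=\int_t^\infty k_m=G(m-pt)/p$ and $\lambda_m=k_m/Q_m$. For $y>m$ put $t=(y-m)/(1-p)$, so that $m-\rho(y-m)=m-pt$. Since $g(m)=k_m(0)$, we have, for fixed $y$,
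\[
\frac{\partial\log\rho}{\partial m}=\frac{k_m(0)}{p(1-p)},\qquad
\frac{\partial}{\partial m}\big\{m-\rho(y-m)\big\}=\frac{1-k_m(0)t}{1-p}.
\]
Therefore \eqref{eq:fold} gives
\begin{equation}\label{eq:der}
-\frac{\partial}{\partial m}\log\bar G_m(y)=\frac{1}{p(1-p)}A_m\Big(\frac{(y-m)_+}{1-p}\Big),\qquad A_m(t)=k_m(0)-\lambda_m(t)\{1-k_m(0)t\}.
\end{equation}
Because $A_m(0)=0$, this formula also holds for $y\le m$. Its right side is continuous in $m\le\mu$.

On $[0,1/k_m(0))$, the positive function $\{1-k_m(0)t\}/Q_m(t)$ is nonincreasing. Indeed, its derivative has the sign of $k_m(t)\{1-k_m(0)t\}-k_m(0)Q_m(t)$, and we have $k_m(t)\le k_m(0)$ and $Q_m(t)\ge1-k_m(0)t$. As $k_m$ is strictly decreasing, $A_m$ is strictly increasing on $[0,1/k_m(0)]$. For $t\ge1/k_m(0)$, write
\[
A_m(t)=k_m(0)+t\lambda_m(t)\{k_m(0)-1/t\}.
\]
It follows that $A_m(t)>0$ for all $t>0$, with or without (H). Under (H), the function
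\[
t\lambda_m(t)=\frac{bt}{a+bt}\,(a+bt)\lambda(a+bt),\qquad a=\frac{\mu-m}{P},\quad b=\frac pP,
\]
is nondecreasing, so $A_m$ is strictly increasing on $[0,\infty)$. Subtracting \eqref{eq:der} at $y_0$ from \eqref{eq:der} at $y_1$ proves (iii). The last assertion of the theorem follows, since the four baselines satisfy (H) and $k'(0+)=0$. \qed

\subsection*{Proof of Theorem \ref{th:low}}
Constants in this proof do not depend on $n$ or $\nu$. By \eqref{eq:tp}, $|k'(t)|\le k(0)/t$. Hence $|k'|\le K\omega$ on $(0,\infty)$. Also $-k'\ge c\,\omega$ on $(0,2]$, and $\omega(Lt)\le L\omega(t)$ for $L\ge1$. Let $m=\mu-h$, where $0<h\le h_0$ and $h_0\le1$ is a small constant depending on $G$. Note that $0\le P-p\le k(0)h$. We shall take $h=\delta r_n(\theta)$, which is allowed by \eqref{eq:range} if $\delta\le\delta_0=h_0/(B+1)^2$.

\medskip\noindent
\emph{Part (i).} For small $h_0$, we have $p\ge P/2$, and $(h+pt)/P\in[t/2,2]$ for $t\in(0,1]$. Thus $k_m(0)\le k(0)$, $k_m(1)\ge k(2)$ and $-k_m'\ge c\,\omega$ on $(0,1]$. So $\theta$ and all these folds lie in $\Theta_B(\omega)$ if $B$ is large. Decreasing the mode can only increase the left side of \eqref{eq:rate}, so $r_n(\theta^*)\le r_n(\theta)$.

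\medskip\noindent
\emph{Part (ii).} We first show that
\begin{equation}\label{eq:loc}
|g_m(m+v)-g(m+v)|\le Kh\,\omega(v),\qquad0<v\le1 .
\end{equation}
Recall that $g_m(m+v)=g(m-\rho v)$. If $v\le h$, the points $m-\rho v$ and $m+v$ lie in $[\mu-Kh,\mu]$, where $|g'|\le K\omega(h)$. The difference is then at most $Kv\,\omega(h)\le Kh\,\omega(v)$. For any $v>h$, put $t=v/(1-p)$ and $q=h-(P-p)t$. Then $m-\rho v=\mu-Pt-q$ and $m+v=\mu+(1-P)t-q$, so
\begin{equation}\label{eq:args}
g_m(m+v)=k(s_1),\quad g(m+v)=k(s_0),\qquad s_1=t+\frac qP,\quad s_0=t-\frac q{1-P}=\frac{v-h}{1-P}.
\end{equation}
If $h<v\le1$, then $|q|\le Kh$ and $s_0,s_1\in(0,Kv]$, which proves \eqref{eq:loc}.

If $v>1$, then $|q|\le Kht$, so $|\log(s_1/s_0)|\le Kh$ for small $h_0$. Let $\chi(s)=s^2k'(s)^2/(4k(s))$. The Cauchy--Schwarz inequality gives both
\[
\Big(\sqrt{k(s_1)}-\sqrt{k(s_0)}\Big)^2\le Kh\int_{-Kh}^{Kh}\chi(s_0e^u)\,du
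\quad\text{and}\quad
\int_0^\infty\chi\le\iint\tau^2s^4e^{-\tau s^2}ds\,dM(\tau)=\frac34 .
\]
Integrating over $v$, with the help of \eqref{eq:args}, we obtain
\begin{equation}\label{eq:tail}
\int_{m+1}^\infty\big(\sqrt{g_m}-\sqrt g\big)^2\le Kh^2 .
\end{equation}

Consider one subject, condition on $(x,C)$, and put $u=C-x^\top\beta-m$. Let $\mathcal H^2$ be the integrated squared difference of the root densities of the censored response under $G$ and $G_m$. If $u\le0$, then $\mathcal H^2=0$. The functions $g$ and $\bar G$ are bounded away from zero on $[\mu-1,\mu+1]$. So if $0<u\le1$, then \eqref{eq:loc} gives
\[
\mathcal H^2\le\int_m^{m+u}\frac{(g_m-g)^2}{g}+\frac{\{G_m(m+u)-G(m+u)\}^2}{\bar G(m+u)}\le Kh^2u\,\omega(u)^2 .
\]
If $u>1$, then $\mathcal H^2$ is at most its value without censoring, which is at most $Kh^2$ by \eqref{eq:loc} and \eqref{eq:tail}. In all cases, $\mathcal H^2\le Kh^2U_h\omega(U_h)^2$. The squared total variation distance between the laws of the sample is therefore at most
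\[
n\,\E[\mathcal H^2]\le Knh^2\,\E\big[U_h\omega(U_h)^2\big]\le K\delta^2,
\]
where we used $h=\delta r_n(\theta)$ and $U_h\le U_{r_n(\theta)}$.

\medskip\noindent
\emph{Part (iii).} The mode changes by $h$, and the skewness by $2(P-p)\ge ch$. By \eqref{eq:der}, the left derivative of $\log\cS_{(\beta,G_m)}(t_1\mid t_0,x_0)$ at $m=\mu$ is
\[
-\frac1{P(1-P)}\Big\{A_\mu\Big(\frac{y_1-\mu}{1-P}\Big)-A_\mu\Big(\frac{(y_0-\mu)_+}{1-P}\Big)\Big\}.
\]
This is negative if $y_0\le\mu$, because $A_\mu(0)=0$ and $A_\mu>0$ on $(0,\infty)$. It is also negative under (H), because $A_\mu$ is then strictly increasing. This proves (iii), after decreasing $h_0$ if necessary.

For the last assertion, fix $\delta\le\delta_0$ with $K\delta\le1/3$, and let $c'=c\delta/2$. An estimate cannot be at distance less than $c'r_n(\theta)$ from both $\varphi(\theta)$ and $\varphi(\theta^*)$. By (ii), the two error probabilities add up to at least $2/3$. \qed

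\subsection*{Proof of Theorem \ref{th:up}}
Here $c$, $c_0$ and $K$ depend only on $B$ and $d$, while $K_1,\dots,K_5$ may also depend on $\delta$. Write $r=r_n(\theta)$. Our estimators satisfy $|\hat\mu|\le2B$, $|\hat\gamma|\le1$ and $0\le\hat\cS\le1$, and are set to zero if the construction below is undefined. The loss is thus bounded. By enlarging $K_*$, we may assume that $r$ is smaller than any given constant depending on $(B,d,\delta)$. In particular $n\ge3$, by \eqref{eq:range}. We split the sample into three groups of size $N=\lfloor n/3\rfloor\ge n/5$.

We use two standard inequalities for a mean of $N$ i.i.d.\ terms. Bernstein's inequality states that, if the terms are bounded by $b$ and have second moment at most $v$, then a deviation larger than $z$ from the expectation has probability at most $2\exp\{-Nz^2/(2v+2bz)\}$. The maximal inequality for Vapnik--Chervonenkis classes \cite[Theorems 2.6.7 and 2.14.1]{VW96} concerns terms $a(X_j)\one\{V_j\in\mathcal A\}$, where $V_j\in\mathbb R^{d+1}$ and $a$ is a fixed function. It states that the supremum of the absolute deviation over all half-spaces $\mathcal A$ has expectation at most $K(\E[a(X)^2]/N)^{1/2}$.

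\medskip\noindent
\emph{Step 0: two deterministic bounds.} For any $L$ depending only on $B$,
\begin{equation}\label{eq:k}
k(t)\ge c\quad\text{and}\quad-k'(t)\ge c\,\omega(t),\qquad0<t\le L .
\end{equation}
For $t\le1$ this follows from the definition of $\Theta_B(\omega)$. For $t\ge1$, Jensen's inequality gives $k(t)/k(0)\ge\{k(1)/k(0)\}^{t^2}$, which yields the first bound. Since $k$ is a decreasing density, $k(s)\le1/s$. So $s=2/k(t)$ satisfies $s>t$ and $k(s)\le k(t)/2$. The convexity of $v\mapsto k(\sqrt v)$ now gives $-k'(t)/(2t)\ge\{k(t)-k(s)\}/s^2\ge k(t)^3/8$, which yields the second.

Next, for $t,q>0$ let $\Lambda(t,q)=(t\wedge q)\,\omega(t\vee q)$. This function is nondecreasing in each argument. As it equals $tq\,\omega(t\vee q)/(t\vee q)$, it satisfies
\begin{equation}\label{eq:scale}
\Lambda(at,bq)\ge ab\,\Lambda(t,q),\qquad a,b\in(0,1].
\end{equation}
For $0<t\le1$ define $\Gamma(t,q)=g(\mu+(1-P)t-q)-g(\mu-Pt-q)$. We claim that
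\begin{equation}\label{eq:win}
\Gamma(t,q)\ge c\,\Lambda(t,q)\quad(0<q\le5B),\qquad\quad\Gamma(t,q)\le0\quad(q\le0).
\end{equation}
Let $q>0$ and $s=t+q/P$. The second term of $\Gamma$ is $k(s)$. The first is $k(s-t/P)$ if $q\ge(1-P)t$, and $k(t-q/(1-P))$ otherwise. In both cases it is at least $k(s-(t\wedge q))$, so $\Gamma>0$. Since $s-(t\wedge q)\ge t\vee q$, the first claim follows from \eqref{eq:k}. Reflecting $g$ about $\mu$ shows that $\Gamma<0$ for $q<0$, and $\Gamma(t,0)=0$ by \eqref{eq:tp}.

\medskip\noindent
\emph{Step 1: the slopes.} Let $z_0=-B-B^2$ and $\bar x=\E[x\mid C\ge-B]$. For $\|b\|\le B$, let
\[
\Psi_N(b)=\frac1N\sum_{j\in\text{group 1}}\one\{C_j\ge-B\}\,(x_j-\bar x)\,\one\{Y_j-x_j^\top b\le z_0\}.
\]
This is observable, because $z_0+x_j^\top b\le-B$. Its expectation $\Psi$ vanishes at $\beta$. With $s=x^\top(b-\beta)$, condition (D) and the lower bound on $g$ implied by \eqref{eq:k} give
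\[
(b-\beta)^\top\Psi(b)=\nu(C\ge-B)\,\mathrm{Cov}\big(s,G(z_0+s)\mid C\ge-B\big)\ge c\|b-\beta\|^2 .
\]
Let $\hat\beta$ minimise $\|\Psi_N\|$, which takes finitely many values. Then $c\|\hat\beta-\beta\|\le\|\Psi(\hat\beta)\|\le2\sup_b\|\Psi_N(b)-\Psi(b)\|$. By the maximal inequality, with probability at least $1-\delta/3$,
\[
B\|\hat\beta-\beta\|\le\eta:=K_1N^{-1/2}\le3K_1r .
\]
From now on we condition on group 1 and assume this bound. For the remaining subjects put
\[
R=Y-x^\top\hat\beta,\qquad D=C-x^\top\hat\beta,\qquad s=x^\top(\hat\beta-\beta).
\]
Then $|s|\le\eta$ and $\Prob(R\le y\mid x,C)=G(y+s)$. The indicator of $\{R\le y\}$ is observed whenever $y\le D$, and the law of $D$ is known.

\medskip\noindent
\emph{Step 2: a grid of candidate modes.} For $-2B\le m<m'\le2B$ define $w(m)=\nu(D>m)$ and
\begin{gather*}
U(m)=1\wedge(D-m)_+,\qquad W(m,m')=\big((D\wedge m')-m\big)_+\;\omega\big((D\vee m')-m\big),\\
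J(m,m')=\E\big[U(m)W(m,m')^2\big].
\end{gather*}
The function $J$ is continuous in $m'$, and
\begin{equation}\label{eq:Jw}
J(m,m')\le(m'-m)^2\,w(m).
\end{equation}
The first factor of $W$ is the length of $[m,m']\cap(-\infty,D]$, which is additive over adjacent intervals. The second factor and $U(m)$ do not decrease when the interval is enlarged. Hence $J(m,m'')\ge J(m,m')+J(m',m'')$ for $m<m'<m''$.

Let $K_2\ge\max\{1,25K_1^2\}$ be a constant, to be fixed in Step 4. Put $m_0=-2B$, and let $m_{i+1}$ be the smallest $m'\in(m_i,2B]$ with $NJ(m_i,m')=K_2$. The grid stops when there is no such point. By \eqref{eq:Jw} and superadditivity,
\begin{equation}\label{eq:grid}
m_{i+1}-m_i\ge5\eta,\qquad NJ(m_i,m_l)\ge K_2(l-i)\quad(i<l).
\end{equation}

Let $\ell=K_3r$, where $K_3\ge2+6K_1$ and $K_3^2\ge20K_2$. Then $\ell\ge2(r+\eta)$. Suppose that $m\le\mu-\ell$. On the event $\{U_r>0\}$, with $U_r$ as in \eqref{eq:rate}, we have $D-m\ge U_r+\ell/2$. On this event, $U(m)\ge U_r$ and $W(m,m+\ell)\ge\ell\,\omega(U_r)/2$. By \eqref{eq:rate},
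\[
NJ(m,m+\ell)\ge\frac{N\ell^2}{4nr^2}\ge K_2 .
\]
So every grid point $m_i\le\mu-\ell$ has a successor within distance $\ell$. Let $m_I$ be the last grid point not exceeding $\mu$. It follows that
\begin{equation}\label{eq:mesh}
\mu-m_I<\ell,\qquad m_{i+1}-m_i\le\ell\quad(i<I).
\end{equation}
Since $\mu-m_0\ge B$ and $r$ is small, $I\ge5$.

\medskip\noindent
\emph{Step 3: a test for each pair of grid points.} Fix $m=m_i<m'=m_l$. Write $h=m'-m$, and drop the arguments of $U$, $W$, $J$ and $w$. Note that $w>0$, by \eqref{eq:Jw}. For $y\le m$, let
\[
\hat F_m(y)=\frac1{Nw}\sum_{j\in\text{group 2}}\one\{D_j>m,\ R_j\le y\},\qquad F_m(y)=\E\hat F_m(y)=\E\big[G(y+s)\mid D>m\big].
\]
As $g\le B$, we have $|F_m-G|\le B\eta$. Let $\hat p_m$ and $p_m$ be the projections of $\hat F_m(m)$ and $F_m(m)$ onto $[1/B,1-1/B]$. Then
\begin{equation}\label{eq:pm}
|p_m-P|\le B(|\mu-m|+\eta).
\end{equation}
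For $p\in[1/B,1-1/B]$, put $u=U/(4B)$ and
\[
\xi(p)=\frac{\one\{m<R\le m+(1-p)u\}}{1-p}-\frac{\one\{m-pu<R\le m\}}{p}.
\]
This variable is observable, since $m+u\le D$ whenever $u>0$. The test statistic is
\[
Z=\frac1N\sum_{j\in\text{group 3}}W_j\,\xi_j(\hat p_m).
\]
Its expectation given group 2 is $z(\hat p_m)$, where $z(p)=\E[W\xi(p)]$. We have
\begin{align}
\E[\xi(p)\mid x,C]&=\frac{G(m+s+(1-p)u)-G(m+s)}{1-p}-\frac{G(m+s)-G(m+s-pu)}{p}\label{eq:mean}\\
&=\int_0^u\Gamma\big(t,q(t)\big)\,dt,\qquad q(t)=\mu-m-s-(P-p)t.\notag
\end{align}
If $p=p_m$ and $|\mu-m|\ge5\eta$, then \eqref{eq:pm} and $t\le1/(4B)$ give
\[
|q(t)-(\mu-m)|\le\eta+\tfrac14(|\mu-m|+\eta)\le\tfrac12|\mu-m| .
\]
By \eqref{eq:grid}, this applies in each of the following two cases.
\begin{itemize}
\item \emph{Low case}: $i\ge1$ and $\mu\le m_{i-1}$. Then $q(t)\le0$, and \eqref{eq:win} gives $z(p_m)\le0$.
\item \emph{High case}: $\mu\ge m_l$. Then $h/2\le q(t)\le5B$. By \eqref{eq:win} and \eqref{eq:scale},
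\[
\E[\xi(p_m)\mid x,C]\ge c\int_0^u\Lambda(t,h/2)\,dt\ge c\,U\Lambda(U,h)\qquad\text{on }\{U>0\}.
\]
Now $W=\Lambda(U,h)$ if $0<D-m\le1$, and $W\le h\le4B\Lambda(1,h)$ if $D-m>1$. Hence $z(p_m)\ge2c_0J$ for a constant $c_0>0$.
\end{itemize}
The test $(i,l)$ answers ``high'' if $Z>c_0J$, and ``low'' otherwise.

To bound its error, note that the derivative of \eqref{eq:mean} in $p$ is at most $KU$ in absolute value. By the Cauchy--Schwarz inequality,
\[
|z(\hat p_m)-z(p_m)|\le K|\hat p_m-p_m|\,\E[WU]\le K|\hat p_m-p_m|\sqrt{Jw}.
\]
This is at most $c_0J/3$ unless $|\hat F_m(m)-F_m(m)|>c\sqrt{J/w}$. The terms averaged in $\hat F_m(m)$ are bounded by $1/w$ and have second moment at most $1/w$, and $\sqrt{J/w}\le4B$ by \eqref{eq:Jw}. By Bernstein's inequality, the exceptional event has probability at most $2e^{-cNJ}$. Given group 2, the terms of $Z$ are bounded by $K$ and have second moment at most $K\E[W^2U]=KJ$. So $|Z-z(\hat p_m)|\le c_0J/3$, except with probability $2e^{-cNJ}$. By \eqref{eq:grid}, in both the low and the high case, the test gives the wrong answer with probability at most
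\begin{equation}\label{eq:err}
4\exp\{-cK_2(l-i)\}.
\end{equation}

\medskip\noindent
\emph{Step 4: the mode.} Call a grid index $a$ \emph{stable} if the test $(i,a)$ answers ``high'' for every $i<a$, and the test $(a+2,l)$ answers ``low'' for every grid index $l>a+2$. The tests $(i,I)$ are in the high case, and the tests $(I+2,l)$ are in the low case. By \eqref{eq:err}, the index $I$ is stable except with probability $8\sum_{v\ge1}e^{-cK_2v}$. We fix $K_2$ so that this is at most $\delta/3$.

Two stable indices $a<a'$ satisfy $a'\le a+2$, since otherwise the test $(a+2,a')$ would give both answers. Let $\hat I$ be the smallest stable index, and define $\hat\mu=m_{\hat I-3}$. When $I$ is stable, $\hat\mu$ is one of the five points $m_{I-5},\dots,m_{I-1}$. Each of these points $m$ has a successor not exceeding $\mu$. So \eqref{eq:Jw} and \eqref{eq:mesh} give
\begin{equation}\label{eq:five}
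\{Nw(m)\}^{-1/2}\le\mu-m\le6K_3r .
\end{equation}

\medskip\noindent
\emph{Step 5: folding.} The maximal inequality gives $\E\sup_{y\le m}|\hat F_m(y)-F_m(y)|\le K\{Nw(m)\}^{-1/2}$. The five points above are not random, given group 1. By \eqref{eq:five} and Markov's inequality, with probability at least $1-\delta/3$, all five satisfy
\begin{equation}\label{eq:F}
\sup_{y\le m}|\hat F_m(y)-G(y)|\le K_4r .
\end{equation}
Now take $m=\hat\mu$, $\hat\gamma=2\hat p_m-1$ and $\hat\rho=\hat p_m/(1-\hat p_m)$, and define
\[
\hat G(y)=\hat F_m(y)\quad(y\le m),\qquad\quad1-\hat G(m+v)=\hat\rho^{-1}\hat F_m(m-\hat\rho v)\quad(v>0).
\]
By \eqref{eq:five} and \eqref{eq:F}, $|\hat p_m-P|\le(K_4+6BK_3)r$. By Lemma \ref{lem:fold}, $\bar G(\mu+v)=\rho^{-1}G(\mu-\rho v)$ with $\rho=P/(1-P)$. We compare the two expressions using
\[
|\bar G(m+v)-\bar G(\mu+v)|\le6BK_3r,\qquad|\hat F_m(m-\hat\rho v)-G(\mu-\hat\rho v)|\le(K_4+6BK_3)r .
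\]
Moreover, $\varrho\mapsto\varrho^{-1}G(\mu-\varrho v)$ is Lipschitz on $[1/B,B]$, uniformly in $v$, because $\varrho v\,g(\mu-\varrho v)\le1$ by unimodality. It follows that $\sup_y|\hat G(y)-G(y)|\le K_5r$.

Finally, let $\hat\cS$ be the projection onto $[0,1]$ of \eqref{eq:S} evaluated at $(\hat\beta,\hat G)$. The numerator and the denominator each have error at most $K_5r+B\eta$. For $t_0\le e^B$ and $\|x_0\|\le B$, the true denominator is at least $\bar G(B+B^2)\ge c$, by \eqref{eq:k}. As $r$ is small, the total loss is at most $K_*r$. The events excluded in Steps 1, 4 and 5 have total probability at most $\delta$. \qed

\subsection*{Proof of Corollary \ref{cor}}
Put $v=\Delta+h$ and $a=1+2\kappa+\alpha$. If $v\le0$, then $U_h=0$. If $0<v\le1$, then almost surely
\[
\tfrac v2\,\one\{C-x^\top\beta>\zeta-v/2\}\le U_h\le v\,\one\{C-x^\top\beta>\zeta-v\}.
\]
For $v>1$, $\E[U_h^{1+2\kappa}]$ lies between two positive constants. So $\E[U_h^{1+2\kappa}]\asymp v_+^a$ for $h\le(B+1)^2$. By \eqref{eq:range}, $r=r_n(\theta)$ therefore satisfies $nr^2(\Delta+r)_+^a\asymp1$.

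If $\Delta\ge0$, this reads $\max\{nr^{2+a},nr^2\Delta^a\}\asymp1$, which is the claim. If $\Delta<0$, then $v=r-|\Delta|\in(0,r)$ and $nv^{2+a}\le nr^2v^a\le nr^{2+a}$. Hence $v\le Kn^{-1/(2+a)}$ and $r\ge cn^{-1/(2+a)}$, so that $r\asymp|\Delta|+n^{-1/(2+a)}$. \qed

\end{document}
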